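\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\DeclareMathOperator{\nHD}{nHD}
\DeclareMathOperator{\lin}{span}
\newcommand{\R}{\mathbb{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the reduction formula\\ for the halfspace depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A formula of Dyckerhoff and Mozharovskyi expresses the halfspace depth in
dimension $d$ through depths in dimensions $k$ and $d-k$. A short proof of this
formula is given, valid for every $k$ and for data with arbitrary ties and
linear dependencies. The depth is regarded as a distance between nested
subspaces spanned by data points. This distance satisfies the triangle
inequality, and every step of two or more dimensions can be subdivided at no
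cost. Each of these two facts takes a few lines to prove, and together they
give the formula for all $k$ at once.
\end{abstract}

\section{Introduction}

The halfspace depth goes back to \citet{Tukey75} and was studied systematically
by \citet{DonohoG92}. It measures how central a point is in a data cloud by
asking how few observations a closed halfspace can hold if it must contain that
point. Since there are infinitely many such halfspaces, an exact algorithm has
to rest on a theorem that reduces the search to finitely many cases.

A general theorem of this kind is due to \citet[Theorem~2]{DM16}. Place the
point of interest at the origin of $\R^d$ and fix $k$ with $1\le k<d$. A subspace
spanned by $k$ linearly independent data points gives rise to two smaller
problems: one for the data inside the subspace, and one for the remaining data,
projected along it. The theorem says that the depth, counted in data points, is
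the smallest sum of these two depths over all such subspaces. We call it the
\emph{reduction formula}.

\subsection{Previous approaches to the reduction formula}

Recursion on the dimension was used by \citet{JohnsonP78} for the closely
related densest hemisphere problem. \citet{RousseeuwS98} reduce the trivariate
depth to bivariate depths by projecting along data points, which corresponds to
$k=1$. \citet[Proposition~1]{Liu14} defines the depth of a subspace and obtains
the formula for all $k$. He assumes general position and relies on
Mozharovskyi's argument for $k=d-1$.

\citet{DM16} prove the formula without assuming general position, and we know of
no other published proof in this generality. They first show that the boundary
of an optimal halfspace is free of data points. They then tilt the boundary $k$
times, in such a way that the span of the data points on it gains
\emph{exactly one} dimension each time. This is the laborious step, because a
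moving hyperplane may meet several independent points simultaneously. Their
Lemma~1, proved in an appendix, prevents this by choosing the tilt through
orthogonal projections and an extremal angle, and by analyzing a case of
equality between cosines. One could instead quote the structure of the face
lattice of a polyhedral cone \citep[see][]{Ziegler95}, but this would only move
the control of the dimension into the quoted result.

\citet[Theorem~1 and Corollary~2]{PLN22} show that the depth with respect to any
finite measure is attained by a flag halfspace, a union of relatively open
halfspaces of all dimensions, and deduce a recursion over hyperplanes. Their
subspaces are not required to be spanned by data points, so the recursion
ranges over infinitely many of them.

\subsection{Proposal}

We propose not to control the dimension at all. The hyperplane is turned in an
arbitrary way until it first meets the data. The points it meets span a subspace
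of unknown dimension, which divides the problem into a part below it and a part
above it. Both parts are problems of the original kind and can be divided again,
until every dimension has occurred. Thus neither the tilting lemma nor the
statement about the boundary of an optimal halfspace is needed, and degenerate
data require no separate attention. The proof uses only elementary linear algebra
and continuity.

The individual ingredients are familiar. The perturbation in
Proposition~\ref{prop:triangle} is that of \citet[Proposition~3]{DM16}, and it
also appears in \citet{PLN22}. Turning a hyperplane until it meets a point is a
classical device. Repeated insertion of intermediate terms is the usual way to
build a composition series, and it underlies the metric convexity of
\citet{Menger28}. Our contribution is the observation that, once the depth is
defined for pairs of subspaces, such insertion makes the tilting lemma
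unnecessary.

Section~\ref{sec:theory} contains the complete proof, which ends in
Theorem~\ref{thm:main}. Section~\ref{sec:algorithms} relates it to the known
algorithms and gives an example, and Section~\ref{sec:conclusions} concludes.

Throughout, $p'x$ is the inner product of $p$ and $x$. The symbols $\#$, $\lin$
and ${}^\perp$ stand for cardinality, linear hull and orthogonal complement. For
a data set $X=(x_1,\dots,x_n)$ and $I\subset\{1,\dots,n\}$ we write
$X_I=(x_i)_{i\in I}$ and $I^c=\{1,\dots,n\}\setminus I$. A matrix is applied to
a data set point by point.

\section{Theory}\label{sec:theory}

The \emph{integer halfspace depth} of the origin with respect to
$x_1,\dots,x_n\in\R^d$ is
\[
\nHD(0\mid X)=\min_{p\ne0}\#\{i\mid p'x_i\ge0\}\,.
\]
Division by $n$ gives the usual depth, and points other than the origin are
handled by a translation. We adopt the standing assumptions of \citet{DM16}: the
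data points are nonzero and span $\R^d$. They need not be distinct.

A \emph{flat} is a linear subspace spanned by some of the data points. In
particular, $O=\{0\}$ and $\R^d$ are flats. For flats $U\subsetneq W$ let
\[
n_p(U,W)=\#\{i\mid x_i\in W\setminus U,\ p'x_i\ge0\}\,,\qquad
D(U,W)=\min_{p\in U^\perp}n_p(U,W)\,.
\]
For flats $U\subsetneq V\subsetneq W$ and every $p$ the counts add up:
\begin{equation}\label{eq:add}
n_p(U,W)=n_p(U,V)+n_p(V,W)\,.
\end{equation}
Projecting $p$ orthogonally onto $W$ does not change its inner products with
vectors of $W$. Moreover, $p=0$ counts every point and is therefore no better
than any other vector. Hence also
\begin{equation}\label{eq:inside}
D(U,W)=\min\{n_p(U,W)\mid p\in W\cap U^\perp,\ p\ne0\}\,.
\end{equation}
In particular, $D(O,\R^d)=\nHD(0\mid X)$.

\begin{proposition}\label{prop:triangle}
For flats $U\subsetneq V\subsetneq W$,
\[
D(U,W)\le D(U,V)+D(V,W)\,.
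\]
\end{proposition}
\noindent\textbf{Proof:}
Let $q\in U^\perp$ attain $D(U,V)$ and let $p\in V^\perp$ attain $D(V,W)$. Put
$r=p+\varepsilon q\in U^\perp$, with $\varepsilon>0$ so small that $r'x_i<0$
whenever $p'x_i<0$. Then $n_r(V,W)\le n_p(V,W)$. For $x_i\in V$ we have
$r'x_i=\varepsilon q'x_i$, so $n_r(U,V)=n_q(U,V)$. Now apply \eqref{eq:add}
to $r$.\qed

\begin{proposition}\label{prop:split}
If $U\subset W$ are flats with $\dim W-\dim U\ge2$, then there is a flat $V$
with $U\subsetneq V\subsetneq W$ and
\[
D(U,W)=D(U,V)+D(V,W)\,.
\]
\end{proposition}
\noindent\textbf{Proof:}
Let $p_0$ attain the minimum in \eqref{eq:inside}. The space $W\cap U^\perp$ has
dimension at least two, so it contains a half circle of nonzero vectors $p_t$,
$0\le t\le\pi$, from $p_0$ to $p_\pi=-p_0$. Since $W$ is a flat, $W\setminus U$
contains data points, and each of them is orthogonal to some $p_t$ by the
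intermediate value theorem. By continuity there is a first time $s\ge0$ at which
this happens for one of them.

Let $V$ be spanned by the data points in $W$ that are orthogonal to $p_s$. These
include all data points in the flat $U$ and at least one outside it, so
$U\subsetneq V$. Also $V\subsetneq W$, because $0\ne p_s\in W\cap V^\perp$.

If $x_i\in W\setminus V$, then $p_t'x_i$ is nonzero for $t<s$ by the choice of
$s$, and for $t=s$ by the choice of $V$. Thus $p_0'x_i$ and $p_s'x_i$ have the
same sign. Since $p_0\in U^\perp$ and $p_s\in V^\perp$, equation \eqref{eq:add}
gives
\[
D(U,W)=n_{p_0}(U,V)+n_{p_s}(V,W)\ge D(U,V)+D(V,W)\,.
\]
The reverse inequality is Proposition~\ref{prop:triangle}.\qed

\medskip
We state the main result in the notation of \citet{DM16}. Let $\mathcal L_k$
consist of the $k$-element index sets $I$ for which $X_I$ is linearly
independent. For $I\in\mathcal L_k$ put $I^*=\{i\mid x_i\in\lin X_I\}$. Let $P_I$
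be the matrix with columns $x_i$, $i\in I$, and let $A_I$ be any matrix whose
columns form a basis of $(\lin X_I)^\perp$.

\begin{theorem}[Dyckerhoff and Mozharovskyi]\label{thm:main}
For every $k$ with $1\le k<d$,
\[
\nHD(0\mid X)=\min_{I\in\mathcal L_k}
\Bigl[\nHD(0\mid A_I'X_{(I^*)^c})+\nHD(0\mid P_I'X_{I^*})\Bigr]\,.
\]
\end{theorem}
\noindent\textbf{Proof:}
The $k$-dimensional flats are exactly the spaces $V=\lin X_I$ with
$I\in\mathcal L_k$. The nonzero vectors of $V^\perp$ are the vectors $A_Ia$ with
$a\ne0$, and those of $V$ are the vectors $P_Ib$ with $b\ne0$. Since
$(A_Ia)'x=a'(A_I'x)$, and likewise for $P_I$, equation \eqref{eq:inside} shows
that the two terms in brackets are $D(V,\R^d)$ and $D(O,V)$. So the claim is
\begin{equation}\label{eq:main}
D(O,\R^d)=\min_{V\text{ flat},\ \dim V=k}\bigl[D(O,V)+D(V,\R^d)\bigr]\,.
\end{equation}

Proposition~\ref{prop:triangle} gives ``$\le$''. For the converse, start with
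the chain $O\subset\R^d$. As long as two neighbors in the chain differ in
dimension by two or more, insert between them the flat provided by
Proposition~\ref{prop:split}. This leaves the sum of $D$ over neighboring pairs
unchanged. After $d-1$ insertions we have flats
$O=V_0\subset V_1\subset\dots\subset V_d=\R^d$ with $\dim V_j=j$, and
\[
D(O,\R^d)=\sum_{j=1}^{k}D(V_{j-1},V_j)+\sum_{j=k+1}^{d}D(V_{j-1},V_j)
\ge D(O,V_k)+D(V_k,\R^d)
\]
by Proposition~\ref{prop:triangle}.\qed

\medskip
Theorem~1 of \citet{DM16} is the same identity \eqref{eq:main}, with its terms
written as
\[
D(O,V)=\nHD(0\mid X_{I^*})\,,\qquad
D(V,\R^d)=\min_{0\ne p\in V^\perp}\#\{i\mid p'x_i\ge0\}-\#I^*\,.
\]
Their corollary for data in general position follows as well.

\begin{corollary}\label{cor:gp}
Let $1\le k<d$. If no $k$-dimensional linear subspace contains more than $k$ of
the points $x_1,\dots,x_n$, then
\[
\nHD(0\mid X)=\min_{I\in\mathcal L_k}\nHD(0\mid A_I'X_{I^c})\,.
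\]
\end{corollary}
\noindent\textbf{Proof:}
Here $I^*=I$. The points $P_I'x_i$, $i\in I$, are the columns of the invertible
matrix $P_I'P_I$, so some vector has inner product $-1$ with all of them. The
second term in Theorem~\ref{thm:main} therefore vanishes.\qed

\section{Algorithms}\label{sec:algorithms}

The proof also describes what the algorithms based on Theorem~\ref{thm:main}
compute. Form a directed graph whose vertices are the flats, with an arc from $U$
to $W$ whenever $U$ is a hyperplane of $W$. The set $W\setminus U$ then consists
of two open halfspaces of $W$. Count the data points in each of them, and take
the smaller count as the length of the arc.

\begin{corollary}\label{cor:path}
The depth $\nHD(0\mid X)$ is the length of a shortest path from $O$ to $\R^d$ in
this graph.
\end{corollary}
\noindent\textbf{Proof:}
For an arc from $U$ to $W$ the space $W\cap U^\perp$ is a line, so by
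\eqref{eq:inside} the arc has length $D(U,W)$. By
Proposition~\ref{prop:triangle} no path from $O$ to $\R^d$ is shorter than
$D(O,\R^d)$. The chain in the proof of Theorem~\ref{thm:main} has exactly this
length.\qed

\medskip
Every such path visits one flat of each dimension, and the reduction formula
sorts the paths by the flat of dimension $k$ that they visit. The recursive
algorithm of \citet{DM16} branches on the first intermediate vertex ($k=1$).
Their two combinatorial algorithms branch on the last one ($k=d-1$) or the last
but one ($k=d-2$).

To see how simultaneous hits are absorbed, let $e_1,e_2,e_3$ be the standard
basis of $\R^3$ and take
\[
X=(e_1,\ e_2,\ -e_1-e_2,\ e_3,\ -e_3)\,.
\]
The first three points sum to zero, and so do the last two. Hence the depth is at
least $2$, and $p_0=-e_1-e_2-e_3$ attains this value. If $p_0$ is turned towards
$-e_3$, the hyperplane meets the first three points at the same moment.
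Proposition~\ref{prop:split} thus returns the plane $V_2=\lin(e_1,e_2)$, and
dimension one is skipped. A second application, to the pair $O\subset V_2$, fills
the gap: turning $-e_1-e_2$ towards $-e_2$ returns $V_1=\lin(e_1)$. The resulting
path has length $0+1+1=2$.

\section{Conclusions}\label{sec:conclusions}

The reduction formula follows from a triangle inequality for nested flats and
from the existence of one intermediate flat at which equality holds. The
dimension of that flat does not matter, which is why ties and linear dependencies
cause no extra work. A single chain of flats attains the minimum for all $k$
simultaneously.

The only properties of counting used above are additivity and monotonicity. The
same proof therefore applies when the data points carry nonnegative weights and
each count is replaced by the corresponding total weight.

\end{document}
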